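# Pooling adjacent violators without memory: how much overshoot makes the procedure stop

Claude

*Autonomous unpublished manuscript*

## Abstract.

Suppose that $m$ estimates are to be made nonincreasing by steps which act on one adjacent pair in the wrong order and keep no record of earlier steps. Watelet observed that if each step averages the pair, the procedure may never stop. We let the step overshoot: it preserves the weighted mean of the pair and multiplies the difference by $-r$, where $0\le r<1$. We ask how large $r$ must be for the procedure to stop on every input.

When the pairs are examined in a fixed cyclic order and $m\ge3$, we obtain the exact answer for all weights: $1+r$ must exceed Young's optimal over-relaxation parameter. For equal weights the condition is
$$r>\frac{1-\sin(\pi/m)}{1+\sin(\pi/m)} .$$
For equal weights and an arbitrary order, we show that it suffices to have
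$$r>\frac{m-1}{m+3}.$$
With $r=1-2\varepsilon$, this reads $(m+3)\varepsilon<2$. It also excludes the inelastic collapse of $m$ equal particles on a line, for which the best earlier condition known to us is, asymptotically, $m\varepsilon<\log 2$.

Finally, the order matters. For equal weights and $\varepsilon\to0$, cyclic orders first fail at $m\sim\pi/\varepsilon$, but another order already fails at $m=(3.049\ldots+o(1))/\varepsilon$. The exact constant for arbitrary orders is not determined.

## 1. Introduction.

### 1.1. Introductory example.

In his thesis on estimating a lifetime distribution from residual lives, Watelet monotonizes a histogram by the method of Ayer et al. (1955). Two adjacent terms in the wrong order are pooled, and are thereafter treated as one term. His Figure 2.A shows what goes wrong if the pooling is forgotten. Repeated averaging of pairs gives, for instance,
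$$(0,1,1)\to(\tfrac12,\tfrac12,1)\to(\tfrac12,\tfrac34,\tfrac34)\to(\tfrac58,\tfrac58,\tfrac34)\to\cdots,$$
and a nonincreasing sequence is never reached.

Now let each step go slightly past the average, so that the pair ends in the right order with one fifth of its former difference. Then
$$(0,1,1)\to(0.6,\,0.4,\,1)\to(0.6,\,0.76,\,0.64)\to(0.696,\,0.664,\,0.64),$$
and the procedure stops. Here a little overshoot does the work of memory. We want to know how much is needed in general.

### 1.2. Mathematical model.

Fix positive weights $N_1,\dots,N_m$ and an *overshoot* $r\in[0,1)$. Given $x\in\mathbb R^m$, the *site* $i\in\{1,\dots,m-1\}$ is *violated* if $x_i<x_{i+1}$. A *step* at a violated site $i$ makes the replacement
$$x_k\ \longrightarrow\ y+r(y-x_k)\quad(k=i,\,i+1),\qquad y=\frac{N_ix_i+N_{i+1}x_{i+1}}{N_i+N_{i+1}} .$$
The case $r=0$ is that of Watelet's figure. For equal weights, the limiting case $r=1$ is sorting by adjacent transpositions.

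A *run* is any finite or infinite succession of steps. A *visit* to a site makes a step if the site is violated and does nothing otherwise. A *sweep* visits every site once, in an order fixed beforehand. A *sweep run* is the run obtained by repeating the same sweep indefinitely.

### 1.3. The problem.

For which $r$ is every sweep run finite? For which $r$ is every run finite? Watelet's theorem 2.13 shows that the order of the steps is immaterial when pooling is remembered, so one may also ask whether the two answers coincide.

### 1.4. Method of solution.

An infinite run yields cumulative sums which stay positive and decrease to zero. For sweeps, a weighted total of these sums satisfies a second-order difference inequality, which has no positive solution when $r$ is large enough. For arbitrary orders, we construct a function of the sums which no step can decrease, and which prevents them from tending to zero. In the other direction, we exhibit inputs which a finite run reproduces on a smaller scale.

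### 1.5. Summary and results.

Section 2 contains general facts about runs. In section 3 we find the exact threshold for sweeps (theorem 3.3).

Sections 4 and 5 concern equal weights. Let $M(\varepsilon)$ be the least $m$ for which an infinite run exists when $r=1-2\varepsilon$. Theorems 4.6 and 5.4 give
$$2\ \le\ \liminf_{\varepsilon\to0}\varepsilon M(\varepsilon)\ \le\ \limsup_{\varepsilon\to0}\varepsilon M(\varepsilon)\ \le\ \sqrt3+\log(2+\sqrt3)=3.049\ldots$$
For sweep runs the corresponding limit is $\pi$. Section 6 returns to the renewal problem.

Two lines of earlier work are close to ours. First, a step is an over-relaxed projection onto a half-space. For systems of linear inequalities with a full-dimensional solution set, Motzkin and Schoenberg (1954) obtained finite termination with reflections ($r=1$), and Goffin (1980) obtained it for a range of smaller parameters.

Second, a step is a collision between particles on a line, with masses $N_k$, velocities $-x_k$ and restitution coefficient $r$. The occurrence of infinitely many collisions in finite time is called inelastic collapse (Bernu and Mazighi, 1990; McNamara and Young, 1992). For many equal masses, Benedetto and Caglioti (1999) excluded collapse when $m\varepsilon\lesssim\log2$ and constructed it when $m\varepsilon\gtrsim\pi$. Theorem 4.6 replaces $\log 2$ by $2$. Theorem 5.4 concerns freely chosen orders, and we do not claim that moving particles can produce its order.

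### 1.6. Notation.

Throughout,
$$\varepsilon=\frac{1-r}{2},\qquad \eta=\frac{1-r}{1+r}=\frac{\varepsilon}{1-\varepsilon}.$$
The weighted mean of $x$, which no step alters, is $\bar x$. A *block* is a string of consecutive entries together with their weights. A sweep induces a sweep on each block.

## 2. General properties of runs.

### 2.1. Introduction.

We first check that overshoot preserves the error inequality of Watelet's theorem 2.17 when the weights are equal. The argument is the usual one for relaxed projections and for rearrangement (Motzkin and Schoenberg, 1954; Chernozhukov et al., 2009). We then reduce infinite runs to a convenient form.

**Proposition 2.2.** *Let $p_1\ge\dots\ge p_m$. No step increases $\sum N_k(x_k-p_k)^2$. If the weights are equal, no step increases $\max|x_k-p_k|$, or $\sum\phi(x_k-p_k)$ for any convex $\phi$.*

*Proof.* Put $e_k=x_k-p_k$, $d=x_{i+1}-x_i>0$ and $g=p_i-p_{i+1}\ge0$. A step at $i$ preserves the weighted mean of $e_i$ and $e_{i+1}$. It changes $e_{i+1}-e_i$ from $g+d$ to $g-rd$, which is no larger in absolute value. All the assertions follow. □

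### 2.3. Cumulative sums.

Put $v_k=\bar x-x_k$ and $u_i=\sum_{k\le i}N_kv_k$, so that $u_0=u_m=0$. Define a matrix $J$ acting on $(u_1,\dots,u_{m-1})$ by
$$(Ju)_i=\frac{N_{i+1}u_{i-1}+N_iu_{i+1}}{N_i+N_{i+1}} .$$
Then
$$x_{i+1}-x_i=(N_i^{-1}+N_{i+1}^{-1})\,\big(u_i-(Ju)_i\big).$$
Hence site $i$ is violated if and only if $u_i>(Ju)_i$. A step at $i$ leaves the other sums unchanged and lowers $u_i$ to
$$\text{(i)}\qquad u_i'=(1+r)(Ju)_i-ru_i .$$
For equal weights, (i) can be written
$$\text{(ii)}\qquad u_{i-1}+u_{i+1}=(1+\eta)u_i'+(1-\eta)u_i .$$

Call an infinite run *full* if it makes infinitely many steps at every site.

**Lemma 2.4.**

(a) *From some time on, every infinite run induces a full run on some block. For a sweep run, the induced run may be taken to be a sweep run.*

(b) *In a full run we have $m\ge3$, and each of $u_1,\dots,u_{m-1}$ stays positive and decreases to $0$.*

*Proof.* (a) Take a maximal string of consecutive sites which are used infinitely often. After some time, which may be taken at the end of a sweep, the sites bordering the string are no longer used. The corresponding block then evolves by itself.

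(b) If $m=2$, at most one step is possible, so $m\ge3$. The $u_i$ are nonincreasing, and they are bounded by proposition 2.2. So they converge, and so does $x$. A step at $i$ lowers $u_i$ by a fixed positive multiple of $x_{i+1}-x_i$. Since each site is used infinitely often, the limit of $x$ is constant, that is, $u\to0$. Each $u_i$ is positive because it still has a strict decrease to come. □

**Lemma 2.5.** *Let $r>0$. Consider either all runs, or the runs of a given sweep. If these are all finite, on the whole sequence and on every block, then their number of steps has a bound independent of the input.*

*Proof.* By induction on $m$, let $C$ be such a bound for all proper blocks. Suppose that for each $k$ there is a run with at least $k$ steps. Normalize its input so that $\bar x=0$ and $\sum N_jx_j^2=1$. Describe the run by a list of visited sites: the periodic list in the case of sweeps, and the list of its steps otherwise.

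Along a subsequence, the inputs converge to some $x$ and the lists converge term by term to an infinite list. Applied to $x$, this list makes finitely many steps. They all occur among the first $n_0$ visits, where $n_0$ is a multiple of $m-1$, and they produce a vector $x^*$. Since $r>0$, each step is an invertible linear map which fixes constant vectors. Hence $x_i^*\ne x_{i+1}^*$ for some $i$.

Consider the next $(2C+1)(m-1)$ visits of the $k$-th run, with $k$ large. None of them makes a step at $i$. Indeed, if $x^*_i<x^*_{i+1}$ then $i$ is not visited, and if $x^*_i>x^*_{i+1}$ then $i$ is not violated, since visits are continuous maps. These visits therefore act on two proper blocks and make at most $2C$ steps. But the run has not yet stopped, so each $m-1$ consecutive visits contain a step. This is a contradiction. □

## 3. The exact threshold for sweeps.

### 3.1. Introduction.

Let $m\ge3$. The matrix $J$ is nonnegative and irreducible. Its row sums are at most $1$, and the first is less than $1$. Its spectral radius $\rho$ therefore lies in $(0,1)$. Put
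$$r^*=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}} .$$
Then
$$\text{(i)}\qquad r>r^*\iff \eta<\sqrt{1-\rho^2}\iff(1+r)\rho<2\sqrt r .$$
For equal weights $\rho=\cos(\pi/m)$.

The number $1+r^*$ is the optimal parameter of Young (1954) for linear successive over-relaxation, in which 2.3(i) is applied at every visit. Parts (b) and (c) below rest on his eigenvalue computation, and the same kind of solution underlies the classical examples of collapse. The main assertion is (a), which must allow for all the visits that make no step.

### 3.2. Labelling the visits.

Choose integers $h_1,\dots,h_{m-1}$ with $h_{i+1}=h_i+1$ if the sweep visits $i$ before $i+1$, and $h_{i+1}=h_i-1$ otherwise. For $n\ge0$, let $u_i(h_i+2n)$ be the value of $u_i$ after $n$ visits to site $i$.

At the visit which produces $u_i(t+1)$, each neighbouring site carries the label $t$. Therefore
$$\text{(i)}\qquad u_i(t+1)=\min\big\{u_i(t-1),\ (1+r)(Ju(t))_i-ru_i(t-1)\big\}.$$
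For $t\ge\max_i h_i$ we regard $u(t)$ as a vector, with $u_i(t)=0$ when $t-h_i$ is odd. Since $J$ links only sites of opposite parity, (i) then holds for all $i$ when $t>\max_i h_i$.

**Theorem 3.3.** *Let $m\ge3$, and fix any weights and any sweep.*

(a) *If $r>r^*$, every sweep run is finite, and its number of steps has a bound independent of the input.*

(b) *If $r\le r^*$, some input has an infinite sweep run.*

(c) *If $r<r^*$, every input in some nonempty open set has an infinite sweep run.*

*Proof.* (a) The matrix of a block is a principal submatrix of $J$, so its spectral radius is at most $\rho$. Thus the hypothesis passes to blocks. By lemmas 2.4 and 2.5, it suffices to exclude a full sweep run.

Suppose there is one. Let $\psi$ be a positive left eigenvector of $J$ for $\rho$, and put $U_t=\sum_i\psi_iu_i(t)$. By lemma 2.4(b), $U_t>0$. Whether or not a visit makes a step, $u_i(t+1)$ is at most the second term of the minimum in 3.2(i). Hence, for all large $t$,
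$$U_{t+1}\le(1+r)\rho\,U_t-rU_{t-1}.$$
The positive ratios $R_t=U_t/U_{t-1}$ therefore satisfy
$$R_{t+1}\le(1+r)\rho-\frac r{R_t}\le R_t-\big(2\sqrt r-(1+r)\rho\big).$$
By 3.1(i) they decrease by at least a fixed positive amount each time. This is impossible.

(b) The equation $z^2-(1+r)\rho z+r=0$ now has real roots, and the larger root $z$ lies in $(0,1)$. Let $\varphi$ be a positive right eigenvector of $J$ for $\rho$, and choose the input with $u_i=z^{h_i}\varphi_i$.

We claim that $u_i(t)=z^t\varphi_i$ at every label $t$ of site $i$. Suppose this holds before the visit with label $t+1$. Then $(Ju(t))_i=\rho z^t\varphi_i<z^{t-1}\varphi_i$, so the site is violated, and 2.3(i) gives $z^{t+1}\varphi_i$. Thus every visit makes a step.

(c) Consider the linear iteration which applies 2.3(i) at every visit. It eventually satisfies $u(t+1)=(1+r)Ju(t)-ru(t-1)$. The tridiagonal matrix $J$ is similar to a symmetric one. For each of its eigenvalues $\lambda$, the roots of $Z^2-(1+r)\lambda Z+r$ have modulus at most $z$, and a double root has modulus $\sqrt r<z$.

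Consequently, a perturbation of size $\delta$ of the input in (b) changes $u(t)$ by at most $C\delta z^t$, with $C$ independent of $t$. For small $\delta$, every decrement $u_i(t-1)-u_i(t+1)$ made at a visit remains positive. The linear iteration is then the sweep run, and it is infinite. □

## 4. Termination in an arbitrary order.

### 4.1. Introduction.

In this section the weights are equal and $0<r<1$. An arbitrary run may use some sites far more often than others, so the labels of 3.2 are not available. We use instead an inequality which holds at each single step.

**Definition 4.2.** Put $c=\eta/(1-\eta)$ and
$$\sigma(t)=\frac{t-1}{t-1+\eta}\quad(t\ge1),\qquad \sigma(t)=-\sigma(1/t)\quad(0<t<1),\qquad\sigma(\infty)=1 .$$
Let $\Phi(t)=\int_1^t\sigma(s)\,ds/s$. Then $\sigma$ is increasing, $\Phi(1/t)=\Phi(t)$, and $\Phi(t)-|\log t|$ is bounded.

**Proposition 4.3.** *If $0<p<q$ then*
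$$\big(\sigma(q)-\sigma(p)\big)\,\big[(p-1)(q-1)+\eta(q-p)\big]\le\eta(q-p).$$

*Proof.* If $p\ge1$ then
$$\sigma(q)-\sigma(p)=\frac{\eta(q-p)}{(p-1+\eta)(q-1+\eta)},$$
and this denominator exceeds the quantity in square brackets. The case $q\le1$ follows, because the inequality is unchanged when $(p,q)$ is replaced by $(1/q,1/p)$.

If $p<1<q$, write $q=1+\eta a$, $1/p=1+\eta b$ and $S=a+b+\eta ab$. After division by $\eta^2p$, the inequality becomes
$$\frac{a+b+2ab}{1+a+b+ab}\,(S-ab)\le S .$$
This is equivalent to $(\eta-2)a^2b^2\le S$, which is true. □

**Proposition 4.4.** *Let $0<p<q$ and $A,B\ge0$, with $A+B=(1+\eta)p+(1-\eta)q$. Then*
$$\int_p^q\big(\sigma(s/A)+\sigma(s/B)\big)\frac{ds}{s}\le c\log\frac qp .$$

*Proof.* By continuity we may assume $A,B>0$. Put $\Psi(t)=\Phi(q/t)-\Phi(p/t)$, and note that $\Psi(pq/t)=-\Psi(t)$. The left side equals
$$\text{(i)}\qquad \Psi(A)+\Psi(B)=\Psi(A)-\Psi(pq/B)=\int_A^{pq/B}\big(\sigma(q/t)-\sigma(p/t)\big)\frac{dt}t .$$
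The integrand is positive, so there is nothing to prove if $pq\le AB$.

Suppose that $pq>AB$, and put
$$Q(t)=t^2-(A+B)t+pq=(p-t)(q-t)+\eta t(q-p).$$
The substitution $t=(Aw+pq)/(w+B)$ maps $w\in(0,\infty)$ onto $(A,pq/B)$. Direct expansion gives
$$\frac{dt}{dw}=-\frac{pq-AB}{(w+B)^2},\qquad Q(t)=\frac{(pq-AB)\,\big(w^2+(A+B)w+pq\big)}{(w+B)^2}.$$
In particular $Q>0$ on the range of integration. Proposition 4.3, applied to $p/t$ and $q/t$, gives
$$\frac{\sigma(q/t)-\sigma(p/t)}{t}\le\frac{\eta(q-p)}{Q(t)} .$$
Since $A+B\ge(1-\eta)(p+q)$, it follows that (i) is at most
$$\eta(q-p)\int_0^\infty\frac{dw}{w^2+(A+B)w+pq}\ \le\ \frac{\eta(q-p)}{1-\eta}\int_0^\infty\frac{dw}{(w+p)(w+q)}\ =\ c\log\frac qp .\qquad\square$$

**Lemma 4.5.** *For each integer $k\ge1$ with $kc<2$ there is a constant $K_k\ge1$, depending only on $k$ and $r$, with the following property. Suppose that at some time in a full run $\max(u_a,u_b)\le\beta$, where $\beta>0$ and $0<b-a\le k+1$. Then at that time $u_i\le K_k\beta$ for all $a<i<b$.*

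*Proof.* By scaling take $\beta=1$, and call the given time $0$. The bound $\max(u_a,u_b)\le1$ persists at all later times. We use induction on $k$.

Let $k=1$ and $a<i<b$. The sum $u_i$ keeps its value until the next step at $i$. At that step, 2.3(ii) and $u_i'>0$ give $(1-\eta)u_i\le2$. So we may take $K_1=2/(1-\eta)$.

Now let $k\ge2$ and $K=K_{k-1}$. It suffices to consider $b-a=k+1$. Let $W(n)$ be the maximum of $u_{a+1},\dots,u_{b-1}$ after $n$ further steps, so that $W(n)$ decreases to $0$. We may assume $W(0)>K$. Let $n_1$ be the last time at which $W>K$.

For $a<i<b$, apply the induction hypothesis to the intervals $[a,i]$ and $[i,b]$. It gives $W\le K\max(1,u_i)$ at every time. Hence
$$\text{(i)}\qquad 1<W/K\le u_i\le W\qquad(a<i<b)\quad\text{at all times } n\le n_1 .$$
The step following time $n_1$ changes only one of these $k\ge2$ sums and leaves them all at most $K$. So one of them is already at most $K$ at time $n_1$, and (i) gives
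$$\text{(ii)}\qquad W(n_1)\le K^2 .$$

Consider
$$L=\Phi(u_{a+1})+\sum_{j=a+2}^{b-1}\Phi(u_j/u_{j-1})+\Phi(u_{b-1})-c\sum_{a<i<b}\log u_i .$$
Only steps at sites $a<i<b$ change $L$. If such a step lowers $u_i$ from $q$ to $p$, the change is
$$c\log\frac qp-\int_p^q\big(\sigma(s/\tilde A)+\sigma(s/\tilde B)\big)\frac{ds}s .$$
Here $\tilde A$ and $\tilde B$ are $u_{i-1}$ and $u_{i+1}$, except that $u_a$ and $u_b$ are replaced by $1$. This replacement can only decrease the integrand. By 2.3(ii) and proposition 4.4, the change is nonnegative. Thus $L(0)\le L(n_1)$.

By (i) and definition 4.2, there is a constant $C$, depending only on $k$ and $r$, such that
$$|L(n)-(2-kc)\log W(n)|\le C\qquad(n\le n_1).$$
With (ii), this yields $W(0)\le K^2\exp\{2C/(2-kc)\}$. We take the right side as $K_k$. □

**Theorem 4.6.** *Suppose that the weights are equal and that $r>(m-1)/(m+3)$, that is, $(m+3)\varepsilon<2$. Then every run is finite, and its number of steps has a bound depending only on $m$ and $r$.*

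*Proof.* Since $c=(1-r)/(2r)$, the hypothesis says that $(m-1)c<2$. It passes to blocks, so by lemmas 2.4 and 2.5 it suffices to exclude a full run.

In a full run, apply lemma 4.5 with $a=0$, $b=m$ and $k=m-1$. Since $u_0=u_m=0$, the number $\beta$ may be arbitrarily small. So $u_i\le0$ for all $i$, contrary to lemma 2.4(b). □

### 4.7. Application of theorem 4.6.

Consider $m$ equal point masses on a line which undergo binary collisions with restitution coefficient $1-2\varepsilon$. Their successive collisions form a run. Thus, if $(m+3)\varepsilon<2$, inelastic collapse is impossible, and the number of collisions is bounded independently of the initial positions and velocities.

## 5. An order which is worse than every sweep.

### 5.1. Introduction.

One might expect the threshold of theorem 3.3 to govern all orders, at least for large $m$. We show that it does not. For four particles, orders other than sweeps have been studied by Cipra et al. (1999) and by Dolmaire and Hübner-Rosenau (2024). Our concern is the leading constant as $m\to\infty$.

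Take all weights equal to $1$, put $\kappa=1-\varepsilon$, and work with the vector $v$ of 2.3. A step at $i$ is permitted when $v_i>v_{i+1}$, and its effect is
$$(v_i,\ v_{i+1})\ \longrightarrow\ (\kappa v_{i+1}+\varepsilon v_i,\ \ \kappa v_i+\varepsilon v_{i+1}).$$
We picture the two entries as passing each other, each moving a fraction $\varepsilon$ of the way towards the other's value.

Fix $\xi>\sqrt3/2$ and put
$$\theta_0=\frac{2\xi-1}{2\xi+1},\qquad \nu=\tfrac12\log\frac1{\theta_0},\qquad \ell=\lfloor\xi/\varepsilon\rfloor,\qquad n=\lfloor\nu/\varepsilon\rfloor,\qquad m=2\ell+2n .$$
Our input is antisymmetric, $v_{m+1-k}=-v_k$. It consists of two *wings* of $\ell$ entries and a *core* of $2n$ small entries between them. The core damps the entries which cross it, as in the cushion model of McNamara and Young (1992). All limits below are taken as $\varepsilon\to0$ with $\xi$ fixed.

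**Proposition 5.2.** *There is a $\delta\in(0,1)$ such that the following holds for small $\varepsilon$. For each $d\in I=[2-\delta,2+\delta]$, with $\zeta=e^{-2d\varepsilon}$, there is a vector $(v_1,\dots,v_\ell)$ for which successive steps at $1,\dots,\ell-1$ are permitted and produce*
$$(\zeta v_1,\dots,\zeta v_{\ell-1},\,1).$$
*The number $\Theta(d)=-\zeta v_\ell$ is continuous in $d$ and converges to a limit $\Theta_0(d)$, where*
$$\Theta_0(2-\delta)>\theta_0>\Theta_0(2+\delta).$$

*Proof.* Let $u_0=0$, $u_1>0$ and
$$\text{(i)}\qquad \zeta u_{i-1}+u_{i+1}=\big((1+\eta)\zeta+1-\eta\big)u_i ,$$
and put $v_i=u_i-u_{i-1}$. Suppose that $u_1,\dots,u_\ell$ are positive. By 2.3, the successive steps are then permitted and multiply $u_1,\dots,u_{\ell-1}$ by $\zeta$. The last entry becomes $u_\ell-\zeta u_{\ell-1}$.

The solution of (i) is a positive multiple of $\zeta^{i/2}\sinh(i\omega)/\sinh\omega$, where
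$$\cosh\omega=\cosh(d\varepsilon)-\eta\sinh(d\varepsilon)=1+\tfrac12(d^2-2d)\varepsilon^2+O(\varepsilon^3).$$
Here $\omega$ is small and is real or purely imaginary, and the ratio is read as $i$ when $\omega=0$. Put $\gamma^2=d^2-2d$, and take $\delta$ so small that $|\gamma|\xi\le1$ on $I$. Then $u_1,\dots,u_\ell>0$ for small $\varepsilon$. Moreover, uniformly on $I$,
$$\frac{u_{\ell-1}}{u_\ell}=e^{d\varepsilon}\big(\cosh\omega-\sinh\omega\,\coth(\ell\omega)\big)=1+(d-s(d))\varepsilon+o(\varepsilon),$$
where $s(d)=\gamma\coth(\gamma\xi)>0$.

It follows that $u_\ell-\zeta u_{\ell-1}=u_\ell\{(d+s(d))\varepsilon+o(\varepsilon)\}$ is positive. We choose $u_1$ so that it equals $1$. Then
$$\Theta(d)=\frac{\zeta(u_{\ell-1}-u_\ell)}{u_\ell-\zeta u_{\ell-1}}\ \longrightarrow\ \Theta_0(d)=\frac{d-s(d)}{d+s(d)} .$$
The expansion $s=1/\xi+\gamma^2\xi/3+O(\gamma^4)$ gives $s(2)=1/\xi$ and $s'(2)=2\xi/3$. Hence $\Theta_0(2)=\theta_0$. The derivative of $s(d)/d$ at $d=2$ is $(4\xi^2-3)/(12\xi)>0$, so $\Theta_0$ is strictly decreasing on $I$ if $\delta$ is small. □

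For the core, write $[b]=(-b_n,\dots,-b_1,b_1,\dots,b_n)$, and introduce the compact convex set
$$\mathcal B=\Big\{b\in\mathbb R^n:\ 0\le b_1\le\dots\le b_n,\ \ \sum_j b_j^4\le\varepsilon\Big\}.$$

**Proposition 5.3.** *There is a $g>0$ such that, for small $\varepsilon$ and each $b\in\mathcal B$, a finite run transforms*
$$(1,\,[b],\,-1)\quad\text{into}\quad(-\theta(b),\,[b^*],\,\theta(b)).$$
*Here $\theta(b)$ and $b^*$ are continuous in $b$, $\theta(b)\to\theta_0$ uniformly on $\mathcal B$, and*
$$0\le b_1^*\le\dots\le b_n^*,\qquad\sum_j(b_j^*)^4\le\varepsilon\,(1-g\varepsilon^{3/4}).$$

*Proof.* (1) Let the entry $1$ pass $-b_n,\dots,-b_1$ in turn, and let the entry $-1$ make the mirror-image passes. Let $a_j$ be the value of the first travelling entry just before it passes $-b_j$, and $a_0$ its value afterwards. Then
$$a_n=1,\qquad a_{j-1}=\kappa a_j-\varepsilon b_j ,$$
and by symmetry $b_j$ becomes $b_j'=\kappa b_j-\varepsilon a_j$.

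The two travelling entries, now $a_0$ and $-a_0$, pass each other. The first then passes $b_1',\dots,b_n'$, and the second again makes the mirror-image passes. If $c_j$ is the value of the first just before it passes $b_j'$, then
$$c_1=ra_0,\qquad c_{j+1}=\kappa c_j+\varepsilon b_j' ,$$
and $b_j'$ becomes $b_j''=\kappa b_j'+\varepsilon c_j$. The result is $(-\theta(b),[b''],\theta(b))$, with $\theta(b)=c_{n+1}$.

Since $b_j\le\varepsilon^{1/4}$, these recursions give, uniformly in $j$ and $b$,
$$a_j=\kappa^{n-j}+O(\varepsilon^{1/4}),\qquad b_j'=O(\varepsilon^{1/4}),\qquad c_j=\kappa^{n+j}+O(\varepsilon^{1/4}).$$
As $\kappa^{2n}\to\theta_0>0$, all the passes are permitted and $\theta(b)\to\theta_0$. Furthermore
$$\text{(i)}\qquad b_j''=b_j-\varepsilon g_j+O(\varepsilon^{5/4}),\qquad g_j=\kappa^{n-j}-\kappa^{n+j}.$$

(2) The $g_j$ increase with $j$, and their average tends to $g=(1-e^{-\nu})^2/\nu>0$. Chebyshev's sum inequality gives $\sum g_jb_j^3\ge(g-o(1))\sum b_j^3$. Combining this with (i) and the elementary inequality
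$$(b+e)^4\le b^4+4b^3e+8b^2e^2+3e^4,$$
we obtain, for small $\varepsilon$,
$$\sum(b_j'')^4\le\sum b_j^4-2g\varepsilon\sum b_j^3+O\Big(\varepsilon^2\sum b_j^2+n\varepsilon^4\Big).$$
Now $\sum b_j^3\ge\varepsilon^{-1/4}\sum b_j^4$ and $\sum b_j^2\le(n\varepsilon)^{1/2}=O(1)$. Hence
$$\text{(ii)}\qquad\sum(b_j'')^4\le(1-2g\varepsilon^{3/4})\,\varepsilon+O(\varepsilon^2)\le\varepsilon\,(1-g\varepsilon^{3/4}).$$

(3) Finally, apply to the core alone the sweep which visits first its odd sites and then its even sites, and repeat it. We have $2\nu<\log(2+\sqrt3)<\pi$, so $\eta<\sin(\pi/(2n))$ for small $\varepsilon$. By theorem 3.3(a), a number of sweeps independent of $b$ makes the core nondecreasing. The result is therefore continuous in $b$.

The sites $i$ and $2n-i$ of the core have the same parity, and visits to sites of the same parity commute. So each sweep preserves antisymmetry, and the result has the form $[b^*]$ with $0\le b_1^*\le\dots\le b_n^*$. By proposition 2.2, the bound (ii) holds also for $b^*$. □

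**Theorem 5.4.** *For equal weights,*
$$\limsup_{\varepsilon\to0}\ \varepsilon M(\varepsilon)\le\lambda_0:=\sqrt3+\log(2+\sqrt3).$$
*In particular, if $\lambda_0<\lambda<\pi$ and $\varepsilon=\lambda/m$, then for all large $m$ every sweep run is finite, but some other run is infinite.*

*Proof.* Let $P$ be the nearest-point map from $\mathbb R$ onto $I$. Consider
$$(d,b)\ \longmapsto\ \Big(P\big(d+\Theta(d)-\theta(b)\big),\ \ b^*/\zeta\Big),\qquad\zeta=e^{-2d\varepsilon}.$$
Since $\zeta^{-4}=1+O(\varepsilon)$, proposition 5.3 shows that this is a continuous map of $I\times\mathcal B$ into itself when $\varepsilon$ is small. By Brouwer's theorem it has a fixed point $(d,b)$.

For small $\varepsilon$, the difference $\Theta(d)-\theta(b)$ is positive at $d=2-\delta$ and negative at $d=2+\delta$, whatever $b$ is. So the fixed point has $d$ in the interior of $I$, and $\Theta(d)=\theta(b)$.

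Take the antisymmetric input whose left wing is given by proposition 5.2 and whose core is $[b]$. Make the steps of proposition 5.2 in the left wing, and their mirror images in the right wing. The outer $\ell-1$ entries at each end are multiplied by $\zeta$, and the remaining entries are $(1,[b],-1)$.

Now apply proposition 5.3. The core becomes $[b^*]=\zeta[b]$, and the $\ell$-th entry becomes $-\theta(b)=-\Theta(d)=\zeta v_\ell$. The whole input has thus been multiplied by $\zeta>0$, and the same steps can be repeated forever.

It follows that
$$\limsup_{\varepsilon\to0}\varepsilon M(\varepsilon)\le2\xi+\log\frac{2\xi+1}{2\xi-1}.$$
Letting $\xi$ decrease to $\sqrt3/2$ gives the first assertion. An infinite run on a block is an infinite run on any longer sequence, so the second assertion follows from the first and theorem 3.3(a). □

## 6. Application to renewal processes.

Let $G$ be a lifetime distribution function with $G(0)=0$ and finite mean $\mu$. The stationary residual life has density $f=(1-G)/\mu$ on $[0,\infty)$. Let $\hat f_n$ be a histogram of $n$ residual lives with cells $[(k-1)h,kh)$, and let $m$ be the index of the last occupied cell.

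Apply steps with equal weights to the first $m$ heights until no site is violated. This takes finitely many steps in any order under the condition of theorem 4.6, and in sweeps under the condition of theorem 3.3(a). Call the resulting histogram $f_n^\circ$.

**Proposition 6.1.** *The function $G_n^\circ=1-f_n^\circ/f_n^\circ(0)$ is a distribution function on $[0,\infty)$, and*
$$\sup_{t\ge0}|G_n^\circ(t)-G(t)|\le2\mu\,\sup_{t\ge0}|\hat f_n(t)-f(t)| .$$

*Proof.* Steps preserve nonnegativity and the sum of the heights, so $f_n^\circ$ is a right-continuous nonincreasing density. This gives the first assertion.

For each $s\in[0,h)$, apply proposition 2.2 with $p_k=f((k-1)h+s)$. This shows that $\sup|f_n^\circ-f|\le\sup|\hat f_n-f|$. Since $f_n^\circ(t)\le f_n^\circ(0)$ and $f(0)=1/\mu$,
$$\Big|\frac{f_n^\circ(t)}{f_n^\circ(0)}-\frac{f(t)}{f(0)}\Big|\le\mu\,|f_n^\circ(t)-f(t)|+\mu\,|f_n^\circ(0)-f(0)| .\qquad\square$$

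Every uniform rate of convergence of $\hat f_n$ therefore passes to $G_n^\circ$, just as it passes to Watelet's estimator. The two estimators generally differ, as the example in 1.1 indicates. Indeed, theorem 3.3 shows that with many cells a step of this kind can guarantee termination only if it is very close to a transposition.

## Bibliography.

Ayer, M., H.D. Brunk, G.M. Ewing, W.T. Reid and E. Silverman (1955). "An empirical distribution function for sampling with incomplete information". Ann. Math. Statist., 26, pp. 641–647.

Benedetto, D. and E. Caglioti (1999). "The collapse phenomenon in one-dimensional inelastic point particle systems". Physica D, 132, pp. 457–475.

Bernu, B. and R. Mazighi (1990). "One-dimensional bounce of inelastically colliding marbles on a wall". J. Phys. A, 23, pp. 5745–5754.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2009). "Improving point and interval estimators of monotone functions by rearrangement". Biometrika, 96, pp. 559–575.

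Cipra, B.A., P. Dini, S. Kennedy and A. Kolan (1999). "Stability of one-dimensional inelastic collision sequences of four balls". Physica D, 125, pp. 183–200.

Dolmaire, T. and E. Hübner-Rosenau (2024). "One-dimensional inelastic collapse of four particles: asymmetric collision sequences and spherical billiard reduction". arXiv:2411.10324.

Goffin, J.L. (1980). "The relaxation method for solving systems of linear inequalities". Math. Oper. Res., 5, pp. 388–414.

McNamara, S. and W.R. Young (1992). "Inelastic collapse and clumping in a one-dimensional granular medium". Phys. Fluids A, 4, pp. 496–504.

Motzkin, T.S. and I.J. Schoenberg (1954). "The relaxation method for linear inequalities". Canad. J. Math., 6, pp. 393–404.

Watelet, L. "Nonparametric estimation with application to renewal processes". M.Sc. thesis, University of Ottawa.

Young, D. (1954). "Iterative methods for solving partial difference equations of elliptic type". Trans. Amer. Math. Soc., 76, pp. 92–111.
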